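# MATCHING GENERALIZATION BOUNDS FOR TIKHONOV REGULARIZATION ON GRAPHS WITH A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the difference between the true and the empirical error of the graph regularization algorithm of Belkin, Matveeva and Niyogi. The data are $k$ independently drawn vertices with bounded labels. We assume $k\gamma\lambda_1\ge1$, where $\gamma$ is the regularization parameter and $\lambda_1$ is the Fiedler number. For the Laplacian penalty we determine the worst-case difference up to absolute constants, jointly in $k$, $\gamma\lambda_1$, the number of vertices and the failure probability, when the latter lies between $e^{-k}$ and a small absolute constant. For general smoothness matrices we obtain the optimal bound that is independent of the number of vertices. The proof writes the leave-one-out error as an average of hold-out errors under a determinantal distribution.

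## 1. INTRODUCTION

Suppose that labels are observed at $k$ random vertices of a weighted graph with $n$ vertices, and that we must predict the labels elsewhere. Tikhonov regularization balances the squared error on the sample against a smoothness penalty of weight $\gamma$. We ask how far the error on the sample can be from the true error.

Belkin, Matveeva and Niyogi [2] answered this question in terms of the Fiedler number $\lambda_1$. Write $a=\gamma\lambda_1$ and $p=\log(1/\delta)$, where $\delta$ is the failure probability, and let the labels be bounded by one. Their bound is at least of order $(1/a+(K+1)^2)\sqrt{p/k}$, where $K$ bounds the solution, and they show that $K\le a^{-1/2}$. The bound is conditional on no vertex being sampled more than $t$ times, is meaningful for $ka>t$, and tends to zero only if $a\gg k^{-1/2}$.

We find the correct order for the same algorithm, with no condition on multiplicities. For the Laplacian penalty, $ka\ge1$, and $p$ between a large constant and $k$, the worst-case gap is of order

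$$
\Phi=\frac{n^2}{k(1+\omega)}+\Big(1+\frac{n}{1+\omega}\Big)\sqrt{\frac pk}+\Big(\frac{n\log(1+\omega)}{\omega}\Big)^2\frac pk,\qquad \omega=n^2a. \tag{1}
$$

At fixed confidence this tends to zero as soon as $a\gg1/k$. The upper bound combines a concentration inequality for the leave-one-out error with new estimates on the size of the solution. The lower bound is attained on explicit graphs.

Much related work has appeared since [2]. Cortes et al. [6] extended its stability analysis to sampling without replacement. The stability theorem [3] on which it rests was sharpened in [10, 4] and then by Nguyen-Cung and Nguyen [14]. In their bound a stability coefficient $\beta$ contributes $\beta p$, which is optimal for general algorithms [9, 14]. With the standard coefficient for regularized least squares this contribution is $(K+1)^2p/(ka)$. The corresponding term in our bounds is at most of order $1/(ka)$.

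Among other methods, a direct use of local Rademacher complexities [1] also leaves the factor $(K+1)^2$ on this term. The bounds for smooth losses in [16] give an upper estimate like our Corollary 6 with extra logarithms, and analyses by matrix concentration [11] need $ka$ to exceed a logarithm in the worst case. Leave-one-out bounds in expectation, including the factor $(1+1/(ka))^2$ that appears below, are due to Zhang [17]; see [12] for graphs. The determinantal averaging identity we use comes from the work of Dereziński, Warmuth and Mahoney [7, 8], and a version for random forests appears in [15]. Our estimate of the moment generating function follows the pattern of Chatterjee [5].

## 2. REGULARIZATION ON GRAPHS

### 2.1. Smoothness Matrices

Let $G$ be a connected graph with vertex set $V$, $|V|=n\ge2$, nonnegative weights $W_{uv}$ and Laplacian $L$. Write $\langle f\rangle=\frac1n\sum_vf(v)$ and $\mathcal H=\{f:\langle f\rangle=0\}$. A smoothness matrix is a symmetric matrix $S$ for which

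$$\lambda_1=\min\{f^TSf:\ f\in\mathcal H,\ \|f\|_2=1\}$$

is positive. The main examples are $L$ and its powers. We put

$$a=\gamma\lambda_1,\qquad \alpha=\frac1{ka},\qquad \omega=n^2a,\qquad \Lambda=\frac{n\log(1+\omega)}{\omega}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2. The Algorithm

The sample $T$ consists of independent pairs $z_i=(x_i,y_i)$, $1\le i\le k$, with a common distribution $\mu$ on $V\times[-M,M]$. For any list $U$ of labeled vertices, with repetitions allowed, let

$$g_U=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1k\sum_{(x,y)\in U}(f(x)-y)^2+\gamma f^TSf .$$

The factor $1/k$ stays fixed whatever the length of $U$. The solution is linear in the labels.

The algorithm of [2] subtracts the sample mean $\bar y$ from the labels, giving a list $\tilde T$, and computes $g_{\tilde T}$. On the original scale of the labels its prediction is

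$$f_T=\bar y+g_{\tilde T}.$$

The true and empirical errors are

$$R(f)=E_\mu(f(x)-y)^2,\qquad R_k(f)=\frac1k\sum_i(f(x_i)-y_i)^2 .$$

Comparing $g_{\tilde T}$ with the zero function shows that $R_k(f_T)\le M^2$.

Let $H$ be the $k\times k$ matrix that maps $(y_i)$ to $(g_T(x_i))$, and let $h_i=H_{ii}$. The leave-one-out error, with $\bar y$ held fixed, is

$$\hat R=\frac1k\sum_i\Big(\frac{y_i-f_T(x_i)}{1-h_i}\Big)^2 .$$

## 3. THEORETICAL ANALYSIS

### 3.1. Generalization Bounds

Throughout, $p=\log(1/\delta)$ and $\Phi$ is given by (1).

**Theorem 1 (Generalization of Laplacian Regularization).** *Let $S=L$, $k\gamma\lambda_1\ge1$ and $1\le p\le k$. For every $\mu$, with probability at least $1-\delta$,*

$$|R(f_T)-R_k(f_T)|\le CM^2\Phi .$$

Since $\Phi$ decreases in $a$, the bound also holds when $a\ge1/k$ is only a lower bound for $\gamma\lambda_1$. Over this class of graphs it cannot be improved.

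**Theorem 2 (Optimality).** *Let $n\ge2$, $\gamma>0$, $a\ge1/k$ and $C\le p\le k$. There are a connected weighted graph on $n$ vertices with $\gamma\lambda_1\ge a$ and a distribution $\mu$ such that, for $S=L$, with probability greater than $\delta$,*

$$R(f_T)-R_k(f_T)\ge cM^2\Phi .$$

The worst case is therefore not monotone in the size of the graph. For $n\le a^{-1/2}$ we have $\Phi\asymp n\sqrt{p/k}+n^2p/k$. The order is largest at $n\asymp a^{-1/2}$, and once $na\ge\log n$ it has fallen to

$$\Phi\asymp\frac1{k\gamma\lambda_1}+\sqrt{\frac pk}.$$

For example, take $a=k^{-3/4}$, $n\ge k$ and $\delta$ fixed. The bound of [2] diverges, and so does the optimal stability bound with $K=Ma^{-1/2}$, while $\Phi\asymp k^{-1/4}$.

Theorem 1 rests on a result for arbitrary $S$. Call $K,\sigma>0$ *admissible* if every list $U$ of length at most $2k$ with labels in $[-M,M]$ satisfies

$$\|g_U\|_\infty\le K,\qquad \frac1k\sum_{(x,y)\in U}(y-g_U(x))^4\le\sigma^2 .$$

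This asks more of $K$ than a bound on $f_T$ alone. Propositions 4 and 5 supply admissible values with no further assumptions.

**Theorem 3 (General Smoothness Matrices).** *Let $k\gamma\lambda_1\ge1$ and $p\ge1$, and let $K,\sigma$ be admissible. With probability at least $1-\delta$,*

$$|R(f_T)-\hat R|\le\varepsilon:=C\Big(\sigma\sqrt{\frac pk}+(K+M)^2\frac pk\Big),$$

*and consequently*

$$R_k(f_T)-\varepsilon\ \le\ R(f_T)\ \le\ (1+\alpha)^2R_k(f_T)+\varepsilon .$$

It remains to estimate $K$ and $\sigma$. The first estimate for $K$ is essentially the one in [2].

**Proposition 4.** *For every $S$, the values $K=M/\sqrt{2a}$ and $\sigma=\sqrt2\,M(K+M)$ are admissible.*

**Proposition 5.** *For $S=L$, the values $K=M(2+4\Lambda)$ and $\sigma=CM^2\big(1+\frac n{1+\omega}\big)$ are admissible.*

Theorem 3 and Proposition 4 immediately give a bound that does not involve $n$.

**Corollary 6.** *For every $S$ with $k\gamma\lambda_1\ge1$, and $1\le p\le k$, with probability at least $1-\delta$,*

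$$|R(f_T)-R_k(f_T)|\le CM^2\Big(\sqrt{\frac pk}+\sqrt{\frac p{k\gamma\lambda_1}}+\frac p{k\gamma\lambda_1}\Big).$$

For $C\le p\le k$ this is optimal among bounds independent of $n$, by Theorem 2 with $n=\max\{2,\lceil a^{-1/2}\rceil\}$.

### 3.2. Proof of Theorem 3

We first treat the uncentered solution $g_T$. Mean subtraction is handled at the end.

**Determinants.** Give $\mathcal H$ the inner product $k\gamma f^TSg$ and use orthonormal coordinates. Let $\phi_i$ represent evaluation at $x_i$, so that $\|\phi_i\|^2\le\alpha\le1$. When $z_i$ has multiplicity $m_i\ge0$, the solution is

$$g(m)=A(m)^{-1}\sum_im_iy_i\phi_i,\qquad A(m)=\mathrm{Id}+\sum_im_i\phi_i\phi_i^T .$$

The rank-one update formulas give the following fact.

($*$) *Raising $m_j$ from $0$ to $r$ multiplies $\det A(m)$ by a factor in $[1,1+r\alpha]$, and divides the residual at $z_j$ by the same factor.*

Let $D=\det A(\mathbf 1)$, and let $D_{-J}$ be the determinant after the multiplicities in $J$ are set to zero. We have $H_{ij}=\phi_i^TA(\mathbf 1)^{-1}\phi_j$, so $0\preceq H\preceq\mathrm{Id}$ and $D_{-J}/D=\det(\mathrm{Id}-H_{JJ})$. Hence

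$$d_j:=\frac D{D_{-j}}=\frac1{1-h_j}\in[1,1+\alpha],\qquad \sum_{i\ne j}H_{ij}^2\le h_j-h_j^2\le\frac14. \tag{2}$$

In particular $R_k(f_T)\le\hat R\le(1+\alpha)^2R_k(f_T)$, so the second assertion of the theorem follows from the first.

For $i\ne j$ put $d_{i,j}=D_{-j}/D_{-\{i,j\}}\in[1,2]$. The formula for $D_{-J}$ gives $1/d_{i,j}=1/d_i-d_jH_{ij}^2$, and so $0\le d_{i,j}-d_i\le8H_{ij}^2$. The weights $w_i=4d_i^2$ and $w_{i,j}=4d_{i,j}^2$ therefore satisfy

$$4\le w_i\le16,\qquad |w_{i,j}-w_i|\le128H_{ij}^2. \tag{3}$$

**Random subsamples.** For $I\subseteq\{1,\dots,k\}$, let $D_I$ and $g^I$ be the determinant and the solution with multiplicity $2$ on $I$ and $0$ elsewhere. Both $\det A(m)$ and $\det A(m)\,g(m)$ are affine in each $m_i$. For the latter, note that for any vector $\phi$,

$$\det A(m)\;\phi^Tg(m)=-\det\begin{pmatrix}A(m)&\sum_im_iy_i\phi_i\\ \phi^T&0\end{pmatrix},$$

and that $m_i$ enters this matrix through a term of rank one.

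Averaging each $m_i$ over $\{0,2\}$ shows that $P_T(I)=2^{-k}D_I/D$ is a probability distribution. We write $P_T,E_T$ for probability and expectation given $T$. The same averaging over the indices outside a set $J$ gives

$$P_T(I\cap J=\emptyset)=2^{-|J|}\frac{D_{-J}}D,\qquad E_T[\,g^I\mid I\cap J=\emptyset\,]=g_{T\setminus J}. \tag{4}$$

Draw $I$ and $I'$ independently from this distribution, and let $O$ be the set of indices in neither. By (4),

$$P_T(j\in O)=\frac1{w_j},\qquad P_T(i,j\in O)\le\frac1{w_iw_j}\quad(i\ne j). \tag{5}$$

Let $\mathcal F$ be generated by $I$, $I'$ and $(z_i)_{i\notin O}$. The next lemma shows that $O$ can serve as a test set, although it was chosen by looking at the data. We write $\mu(\ell)=\int\ell\,d\mu$.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $\ell$ be an $\mathcal F$-measurable function on $V\times[-M,M]$, bounded in absolute value by a constant $b$, and put $\hat\ell=\frac1k\sum_jE_T[\ell(z_j)\mid j\in O]$. For fixed $0<\theta\le1/(C_0b)$ and $p\ge1$, with probability at least $1-2e^{-p}$,*

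$$|\hat\ell-E_T\mu(\ell)|\le C_0\theta\,E_T\mu(\ell^2)+\frac{2p}{\theta k}.$$

*Proof.* For $j\in O$ let $\xi_j=\ell(z_j)-\mu(\ell)$, and define

$$Y=\sum_{j\in O}w_j\xi_j,\qquad Y_j=\sum_{i\in O\setminus\{j\}}w_{i,j}\xi_i .$$

The joint law of $(T,I,I')$ is $4^{-k}D_ID_{I'}D^{-2}\,d\mu^k$. For $j\in O$, none of $D_I$, $D_{I'}$, $D_{-j}$ and $Y_j$ depends on $z_j$. Thus, given $\mathcal F$ and the other sample points, $z_j$ has a density with respect to $\mu$ proportional to $1/w_j$. This density is at most $4$, and $w_j\xi_j$ has conditional mean zero. For every real $u$ it follows that

$$E[Ye^{uY}\mid\mathcal F]=\sum_{j\in O}E\big[w_j\xi_j(e^{uY}-e^{uY_j})\mid\mathcal F\big]. \tag{6}$$

By (2) and (3),

$$|Y-Y_j|\le16|\xi_j|+128\sum_{i\in O\setminus\{j\}}H_{ij}^2|\xi_i|\le96b .$$

Using $2|\xi_i\xi_j|\le\xi_i^2+\xi_j^2$, we also get $\sum_j|\xi_j||Y-Y_j|\le48\sum_j\xi_j^2$.

Let $|u|\le1/(96b)$. Then $e^{uY}$ and $e^{uY_j}$ differ by a factor of at most $e$, and $|e^{uY}-e^{uY_j}|\le e|u||Y-Y_j|e^{uY}$. The bound on the density gives

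$$E[\xi_j^2e^{uY}\mid\mathcal F]\le4e\,\mu(\ell^2)E[e^{uY_j}\mid\mathcal F]\le4e^2\mu(\ell^2)E[e^{uY}\mid\mathcal F].$$

Substituting in (6), we obtain

$$\Big|\frac d{du}\log E[e^{uY}\mid\mathcal F]\Big|\le C|u|k\mu(\ell^2).$$

Hence $E\exp(\pm\theta Y-C\theta^2k\mu(\ell^2))\le1$. Apply Jensen's inequality given $T$, and then Markov's inequality. With probability at least $1-2e^{-p}$,

$$\frac1k|E_TY|\le C\theta E_T\mu(\ell^2)+\frac p{\theta k}.$$

Finally, $E_TY=k\hat\ell-E_T[\Omega\,\mu(\ell)]$, where $\Omega=\sum_{j\in O}w_j$. By (5), given $T$ the variable $\Omega$ has mean $k$ and variance at most $16k$. Therefore

$$\Big|\frac1kE_T[\Omega\,\mu(\ell)]-E_T\mu(\ell)\Big|\le4\sqrt{\frac{E_T\mu(\ell^2)}k}\le4\theta E_T\mu(\ell^2)+\frac1{\theta k}.$$

The last two displays prove the lemma. ∎

**The fourth moment.** Put $B=K+M$ and $r_j(I)=y_j-g^I(x_j)$. By ($*$), for $j\notin I$,

$$P_T(I)\,r_j(I)^4\le27\,P_T(I\cup\{j\})\,r_j(I\cup\{j\})^4 .$$

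Also $P_T(j\notin I)\ge1/4$. So the function $\ell(x,y)=(y-g^I(x))^4$ satisfies

$$\hat\ell\le\frac4kE_T\sum_{j\notin I}r_j(I)^4\le\frac{108}kE_T\sum_{j\in I}r_j(I)^4\le54\sigma^2 .$$

The last step uses admissibility for the list containing each point of $I$ twice.

Let $Q=E_T\mu(\ell)$, so that $E_T\mu(\ell^2)\le B^4Q$. Lemma 7 with $b=B^4$ and $\theta=1/(2C_0B^4)$ gives, with probability at least $1-2e^{-p}$,

$$Q\le C(\sigma^2+B^4p/k). \tag{7}$$

**The risk.** Now take $\ell(x,y)=(y-g^I(x))(y-g^{I'}(x))$ and $b=B^2$. Then $E_T\mu(\ell^2)\le Q$. By (4), ($*$) and the independence of $I$ and $I'$ given $T$,

$$E_T\mu(\ell)=R(g_T),\qquad \hat\ell=\frac1k\sum_j\big(y_j-g_{T\setminus j}(x_j)\big)^2=\frac1k\sum_j\Big(\frac{y_j-g_T(x_j)}{1-h_j}\Big)^2 .$$

Use Lemma 7 with $\theta=\min\{1/(C_0B^2),\ \sigma^{-1}\sqrt{p/k}\}$, together with (7). With probability at least $1-4e^{-p}$,

$$|R(g_T)-\hat\ell|\le C\big(\sigma\sqrt{p/k}+B^2p/k\big). \tag{8}$$

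**Mean subtraction.** Let $F(u)$ be the value of $R(g_T)-\hat\ell$ when every label, in training and in testing, is replaced by $y-u$. For fixed $T$ this is a polynomial of degree at most two in $u$, and $F(\bar y)=R(f_T)-\hat R$.

By linearity, (8) applies at each of $u=-M,0,M$, with $2M,2K,4\sigma$ in place of $M,K,\sigma$. Lagrange interpolation bounds $|F|$ on $[-M,M]$ by three times its largest value at these points. Replacing $p$ by $p+\log12$ completes the proof. ∎

### 3.3. Proofs of the Estimates and of Theorem 1

*Proof of Proposition 4.* The minimizer $g=g_U$ satisfies

$$k\gamma\,g^TSg=\sum_Ug(x)(y-g(x))\le kM^2/2 .$$

Hence $\|g\|_\infty^2\le\|g\|_2^2\le M^2/(2a)$. Comparison with the zero function gives $\sum_U(y-g(x))^2\le2kM^2$. Each residual is at most $K+M$ in absolute value, which gives $\sigma$. ∎

*Proof of Proposition 5.* We may assume that $U$ is nonempty. Let $N_v$ be the multiplicity of $v$ in $U$ divided by $k$, and let $N=\operatorname{diag}(N_v)$. The matrix $\mathcal A=\gamma L+N$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Since $\mathcal A^{-1}N\mathbf 1=\mathbf 1$, the minimizer $f^0$ over all of $\mathbb R^V$ satisfies $|f^0|\le M$.

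Put $\psi=\mathcal A^{-1}\mathbf 1\ge0$ and $\varphi=\psi/\langle\psi\rangle$. A Lagrange multiplier for the constraint gives

$$g_U=f^0-\langle f^0\rangle\varphi,\qquad\text{so}\qquad|g_U|\le M(1+\varphi). \tag{9}$$

By Cauchy–Schwarz, $n^2\le(\mathbf 1^T\mathcal A\mathbf 1)(\mathbf 1^T\mathcal A^{-1}\mathbf 1)\le2n\langle\psi\rangle$. Thus

$$(\gamma L+N)\varphi=\nu\mathbf 1,\qquad0<\nu\le2/n,\qquad\langle\varphi\rangle=1,\qquad0\le\varphi\le n. \tag{10}$$

Pairing (10) with $\varphi$ gives $a\|\varphi-\mathbf 1\|_2^2\le2$. Also $\gamma L\varphi\le2/n$ pointwise. The matrices $e^{-u\gamma L}$, $u\ge0$, are stochastic, so for every $t\ge0$,

$$\varphi=e^{-t\gamma L}\varphi+\int_0^te^{-u\gamma L}\gamma L\varphi\,du\le1+e^{-ta}\sqrt{2/a}+\frac{2t}n .$$

If $\omega\ge1$, the choice $t=\log\omega/(2a)$ gives $\varphi\le1+(\sqrt2+\log\omega)/(na)\le1+4\Lambda$. If $\omega<1$, then $\varphi\le n\le2\Lambda$. With (9) this proves the estimate for $K$.

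For $\sigma$, pair (10) with $\varphi^3$. On each edge use the inequality $(x^3-y^3)(x-y)\ge\frac34(x^2-y^2)^2$, a case of the Stroock–Varopoulos inequality. We obtain

$$\tfrac34na\big(\langle\varphi^4\rangle-\langle\varphi^2\rangle^2\big)+\sum_vN_v\varphi(v)^4\le2\langle\varphi^3\rangle. \tag{11}$$

Since $\langle\varphi\rangle=1$, Hölder's inequality bounds both $\langle\varphi^2\rangle^2$ and $\langle\varphi^3\rangle$ by $\langle\varphi^4\rangle^{2/3}$. So (11) gives $\langle\varphi^4\rangle^{1/3}\le1+8/(3na)$. We also have $\langle\varphi^3\rangle\le n^2$. Using (11) once more,

$$\sum_vN_v\varphi(v)^4\le2\min\Big\{n,\ 1+\frac8{3na}\Big\}^2\le C\Big(1+\frac n{1+\omega}\Big)^2 .$$

By (9), every residual at $v$ is at most $M(2+\varphi(v))$ in absolute value. The estimate for $\sigma$ follows. ∎

*Proof of Theorem 1.* Theorem 3, Proposition 5 and $p\le k$ give $|R(f_T)-\hat R|\le CM^2\Phi$. It remains to show that

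$$0\le\hat R-R_k(f_T)\le\frac{CM^2n^2}{k(1+\omega)} .$$

By (2) the difference lies in $[0,3\alpha M^2]$. This suffices when $\omega\ge1$, because $\alpha=n^2/(k\omega)$.

Let $\omega<1$. Since $h_i\le1/2$, we have $(1-h_i)^{-2}-1\le6h_i$. For each vertex $v$, the block of $H$ indexed by $\{i:x_i=v\}$ has rank at most one and norm at most one, so $\sum_{i:x_i=v}h_i\le1$. Applying (9) to the centered labels, which are bounded by $2M$, gives

$$\hat R-R_k(f_T)\le\frac{24M^2}k\sum_v(2+\varphi(v))^2\le\frac{24M^2}k(3n)^2 .\qquad∎$$

## 4. EXTREMAL EXAMPLES

This section proves Theorem 2. We use the following reverse Chernoff bound of Klein and Young [13]. If $X$ is binomial with parameters $k$ and $\pi\le1/2$, and $3\le q\le k\pi/4$, then

$$P\big(X/k\le\pi-\sqrt{\pi q/k}\big)\ge e^{-9q}. \tag{12}$$

By scaling labels and weights, assume $M=\gamma=1$. Here $a$ is the prescribed lower bound on $\lambda_1$. Increase it if necessary so that $\omega\ge400$, which changes $\Phi$ by at most a constant factor. Put $\rho=1+1/(na)$ and $q=10^{-5}p$. We may assume $q\ge3$. Then

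$$\Phi\le\frac1{ka}+\rho\sqrt{\frac pk}+\Lambda^2\frac pk,\qquad\rho\le1+\Lambda. \tag{13}$$

Let $\Gamma$ be the supremum of the numbers $x$ such that $P(R(f_T)-R_k(f_T)\ge x)>\delta$ for some $n$-vertex graph with $\lambda_1\ge a$ and some $\mu$. It suffices to bound each of the three terms in (13) by $C\Gamma$.

First put all the mass on one vertex of any such graph, with labels $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Then $f_T=\bar y$ and $R(f_T)\ge\frac12$, while $R_k(f_T)$ is at most the fraction of nonzero labels. By (12),

$$\sqrt{p/k}\le C\Gamma. \tag{14}$$

### 4.1. A Common Construction

Suppose that $a\le1/100$ and $n\ge100$. Our graphs consist of four parts:

- a hub $o$ with label $0$;
- a vertex $o'$ with label $-1$, joined only to $o$, with weight $a$;
- a set $Z$ with label $1$ and total mass $\pi\le1/100$, whose edges stay within $Z\cup\{o\}$;
- padding vertices of mass zero, joined only to $o$, with weight $1$.

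The vertices $o$ and $o'$ have mass $(1-\pi)/2$ each. Let $L_Z$ be the principal submatrix of $L$ on $Z$, and let $t=L_Z^{-1}\mathbf 1$. We will arrange that

$$L_Z\succeq a\,\mathrm{Id},\qquad\sum_{v\in Z}t(v)\le n^2. \tag{15}$$

Then $f^TLf\ge a\sum_v(f(v)-f(o))^2$ for all $f$, so $\lambda_1\ge a$.

We use the notation of (9) with $U=T$, and write $\mu_v$ for the mass of $v$. Let $\mathcal E$ be the event that $|N_v-\mu_v|\le3\sqrt{q/k}$ for $v=o,o'$. By Hoeffding's inequality it fails with probability at most $4e^{-18q}$. So any event of probability at least $e^{-9q}$ meets $\mathcal E$ with probability greater than $\delta$.

We now work on $\mathcal E$. Since $3\sqrt{q/k}\le1/100$, we have $N_o,N_{o'}\ge1/3$ and $\bar y\le-0.45$. By (9),

$$f_T=f^0-\eta\psi,\qquad\eta=\frac{\langle f^0\rangle-\bar y}{\langle\psi\rangle}.$$

On $Z$ we have $Lf^0=N(\mathbf 1-f^0)\ge0$. As $L_Z^{-1}$ has nonnegative entries, $f^0\ge f^0(o)$ there. On the padding, $f^0=f^0(o)$. The equation at the hub is

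$$N_of^0(o)=\sum_vW_{ov}\big(f^0(v)-f^0(o)\big), \tag{16}$$

and its right side is at least $-2a$. Hence $\langle f^0\rangle\ge-6a-1/n$, and $\langle f^0\rangle-\bar y\ge1/3$.

Summing the equations $(L+N)\psi=\mathbf 1$ gives $\sum_vN_v\psi(v)=n$, so $\psi(o),\psi(o')\le3n$. On the padding, $\psi=\psi(o)+1$. On $Z$ we have $\psi\le\psi(o)+t$, with equality if $Z$ contains no sample point. Thus $\langle\psi\rangle\le5n$, and

$$1-f_T=(1-f^0)+\eta\psi,\qquad1-f^0\ge0,\qquad\eta\ge\frac1{15n}. \tag{17}$$

Since $R_k(f_T)\le1$, the losses at $o$ and $o'$ are at most $3$. Therefore

$$R(f_T)-R_k(f_T)\ge\sum_{v\in Z}(\mu_v-N_v)(1-f_T(v))^2-18\sqrt{q/k}. \tag{18}$$

### 4.2. A Binary Tree

We show that $\Lambda^2p/k\le C\Gamma$. If $\Lambda\le101$, this follows from (14). Otherwise $n\ge\Lambda>100$ and

$$101\,na\le\log(1+n^2a)\le\log n+na .$$

So $a\le1/100$ and $\omega\le n^2$. It follows that $J=\lfloor\log_2\min\{\omega,n/2\}\rfloor$ is at least $c\log(1+\omega)$.

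Let $Z$ be a complete binary tree with levels $0,\dots,J-1$ and edge weights $6a$. Join each leaf to the hub with weight $12a$. The positive vector $\chi$ equal to $2^{-j/2}$ on level $j$ satisfies

$$L_Z\chi\ge6a(3-2\sqrt2)\chi\ge a\chi .$$

Pairing this with a nonnegative bottom eigenvector of $L_Z$ gives $L_Z\succeq a\,\mathrm{Id}$.

Regard the hub as level $J$, where $t=0$. Summing $L_Zt=\mathbf 1$ over levels $0,\dots,j$ shows that $t$ drops by $(1-2^{-j-1})/(6a)$ from level $j$ to level $j+1$. So $t\ge J/(12a)$ at the root, and $\sum_Zt\le2^{J+1}/(6a)\le n^2$. This verifies (15).

Give the root mass $\pi=q/k$ and the rest of $Z$ no mass. The sample misses the root with probability at least $e^{-2q}$. When this happens on $\mathcal E$, (17) shows that $1-f_T\ge J/(180na)\ge c\Lambda$ at the root. Now (18) and (14) give the first of the following inequalities, and $\rho\le1+\Lambda$ gives the second:

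$$\Lambda^2p/k\le C\Gamma,\qquad\rho^2p/k\le C\Gamma. \tag{19}$$

### 4.3. A Star

Let $s=\lfloor1/(100a\rho^2)\rfloor$. Suppose first that $s=0$. Then $1/(ka)\le100\rho^2/k$. Also $\rho\le2$, since $\rho>2$ would imply $a\rho^2<4/\omega\le1/100$. The two remaining terms of (13) are then covered by (14) and (19).

Suppose that $s\ge1$. Then $a\le1/100$, and $a\rho^2\ge4/n$ gives $s\le n/400$. Let $Z$ consist of $s$ vertices, each of mass $a$ and joined to the hub with weight $a$. Then

$$\frac1{200\rho^2}\le\pi=sa\le\frac1{100\rho^2}.$$

Condition (15) holds because $L_Z=a\,\mathrm{Id}$ and $s/a\le(a\rho)^{-2}\le n^2$.

On $\mathcal E$, equation (16) gives $f^0(o)\le6(s+1)a\le1/2$. By (17) and the equations for $f^0$ and $\psi$ at $v\in Z$,

$$(a+N_v)(1-f_T(v))=\tau:=a(1-f^0(o))+\eta(1+a\psi(o))\ge\frac{a\rho}{15}.$$

The number $\tau$ does not depend on $v$. For $x\ge0$,

$$\frac{a-x}{(a+x)^2}-\frac{a-x}{4a^2}=\frac{(a-x)^2(3a+x)}{4a^2(a+x)^2}\ge\frac{(a-x)_+^2}{4a^3}.$$

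Define

$$\Delta=\Big(\pi-\sum_{v\in Z}N_v\Big)+\frac1a\sum_{v\in Z}(a-N_v)_+^2 .$$

On $\mathcal E$, whenever $\Delta\ge0$, inequality (18) yields

$$R(f_T)-R_k(f_T)\ge\frac{\rho^2\Delta}{900}-18\sqrt{q/k}. \tag{20}$$

*The term $\rho\sqrt{p/k}$.* If $q>k\pi/4$, then $\rho^2p/k\ge c$, so $\rho\sqrt{p/k}\le C\rho^2p/k$ and (19) applies. Otherwise (12) gives $\Delta\ge\sqrt{\pi q/k}$ with probability at least $e^{-9q}$, and we apply (20) and (14). In both cases

$$\rho\sqrt{p/k}\le C\Gamma. \tag{21}$$

*The term $1/(ka)$.* For $v\in Z$ let $\zeta_v=(a-N_v)/\sqrt{a(1-a)/k}$. This variable has mean zero, variance one, and fourth moment at most $3+1/(ka(1-a))\le5$. Hölder's inequality gives $E|\zeta_v|\ge1/\sqrt5$, and hence $E[(\zeta_v)_+^2]\ge(E|\zeta_v|/2)^2\ge1/20$.

The average of $(\zeta_v)_+^2$ over $Z$ therefore has mean at least $1/20$ and second moment at most $5$. By the Paley–Zygmund inequality it is at least $1/40$ with probability at least $1/8000$. By Chebyshev's inequality, $\sum_ZN_v-\pi$ exceeds $200\sqrt{\pi/k}$ with probability at most $1/40000$. So with probability at least $10^{-4}$,

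$$\Delta\ge\Delta_0:=\frac s{50k}-200\sqrt{\frac\pi k}.$$

If $\Delta_0\ge0$, then (20) and (14) give $\rho^2\Delta_0\le C\Gamma$. If $\Delta_0<0$, the same inequality is trivial. Together with (21),

$$\frac1{ka}\le\frac{200\rho^2s}k\le C\Big(\Gamma+\frac\rho{\sqrt k}\Big)\le C\Gamma .$$

All three terms of (13) are now bounded, which proves Theorem 2. ∎

## 5. CONCLUSIONS

Under the condition $k\gamma\lambda_1\ge1$, and for $C\le\log(1/\delta)\le k$, formula (1) gives the worst-case generalization gap of Laplacian regularization up to absolute constants. Corollary 6 does the same for general smoothness matrices when the number of vertices is unrestricted. We have not optimized the constants, and we make no claim for $k\gamma\lambda_1<1$.

The examples also explain why the number of vertices matters. The mean-zero constraint can force large values onto weakly connected vertices. On graphs with $n\gamma\lambda_1\ge\log n$, the solution stays within a constant multiple of the label bound, and the gap is $O\big(M^2(1/(k\gamma\lambda_1)+\sqrt{\log(1/\delta)/k})\big)$.

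## 6. REFERENCES

[1] P. Bartlett, O. Bousquet, S. Mendelson, *Local Rademacher Complexities*, Annals of Statistics 33, 2005.

[2] M. Belkin, I. Matveeva, P. Niyogi, *Tikhonov Regularization and Semi-supervised Learning on Large Graphs*, ICASSP, 2004.

[3] O. Bousquet, A. Elisseeff, *Stability and Generalization*, JMLR 2, 2002.

[4] O. Bousquet, Y. Klochkov, N. Zhivotovskiy, *Sharper Bounds for Uniformly Stable Algorithms*, COLT, 2020.

[5] S. Chatterjee, *Stein's Method for Concentration Inequalities*, Probability Theory and Related Fields 138, 2007.

[6] C. Cortes, M. Mohri, D. Pechyony, A. Rastogi, *Stability Analysis and Learning Bounds for Transductive Regression Algorithms*, arXiv:0904.0814, 2009.

[7] M. Dereziński, M. Mahoney, *Distributed Estimation of the Inverse Hessian by Determinantal Averaging*, NeurIPS, 2019.

[8] M. Dereziński, M. Warmuth, *Unbiased Estimates for Linear Regression via Volume Sampling*, NIPS, 2017.

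[9] P. Dewasurendra, *The Sharp Tail of Uniform Stability*, arXiv:2608.24098, 2026.

[10] V. Feldman, J. Vondrák, *High Probability Generalization Bounds for Uniformly Stable Algorithms with Nearly Optimal Rate*, COLT, 2019.

[11] D. Hsu, S. Kakade, T. Zhang, *Random Design Analysis of Ridge Regression*, COLT, 2012.

[12] R. Johnson, T. Zhang, *On the Effectiveness of Laplacian Normalization for Graph Semi-supervised Learning*, JMLR 8, 2007.

[13] P. Klein, N. Young, *On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms*, SIAM Journal on Computing 44, 2015.

[14] T. Nguyen-Cung, B. T. Nguyen, *Algorithmic Stability I: Concentration in Hilbert Space*, arXiv:2611.39677, 2026. See also arXiv:2608.09870.

[15] Y. Pilavci, P.-O. Amblard, S. Barthelmé, N. Tremblay, *Graph Tikhonov Regularization and Interpolation via Random Spanning Forests*, arXiv:2011.10450, 2020.

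[16] N. Srebro, K. Sridharan, A. Tewari, *Smoothness, Low Noise and Fast Rates*, NIPS, 2010.

[17] T. Zhang, *Leave-One-Out Bounds for Kernel Methods*, Neural Computation 15, 2003.
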